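\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,bm}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\setlist{nosep}
\numberwithin{equation}{section}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\newtheorem{cl}[tm]{Claim}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}
\newtheorem{hy}[tm]{Hypothesis}
\tcolorboxenvironment{tm}{}
\tcolorboxenvironment{lm}{}
\tcolorboxenvironment{cl}{}
\tcolorboxenvironment{df}{}
\tcolorboxenvironment{hy}{}

\newcommand{\ep}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\inc}{\operatorname{in}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\EOL}{\textnormal{\textsc{End-of-Line}}}
\newcommand{\on}{\mathsf{on}}
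\newcommand{\off}{\mathsf{off}}

\begin{document}

\title{\Large\bf A threshold for the smoothed complexity of win-lose games under the randomized ETH for PPAD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take an arbitrary $n\times n$ win-lose game and flip each payoff independently with probability $p\le 1/2$, where $p=p(n)$ is efficiently computable. For which $p$ can a Nash equilibrium be found in expected polynomial time? If the initial game is identically zero, Collevecchio, Lugosi, Vetta and Zhang showed that nearly every $p$ will do. We prove that for a worst-case initial game there is a threshold at $n^{-1/2}$, up to a polylogarithmic factor, assuming the randomized exponential time hypothesis (ETH) for PPAD. For $p\ge 2n^{-1/2}$, expected time $O(n^2)$ suffices. For $p\le n^{-1/2}\log^{-C}n$, with $C$ a suitable constant, the hypothesis implies that every algorithm needs expected time $2^{n/\log^C n}$ for infinitely many $n$. The lower bound combines the recent quasilinear PCP theorem for PPAD with a new, unconditional construction of win-lose games that encode a linear number of variables and withstand almost $\sqrt n$ random errors in a typical row and column. We also show that if algorithms may fail with probability $o(1)$, then the threshold moves to $1/n$, unless PPAD can be solved in randomized polynomial time.
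\end{abstract}

\section{Introduction}

Computing a Nash equilibrium is PPAD-complete~\cite{DGP09}, already for two players~\cite{CDT09}, and even in \emph{win-lose} games, whose payoffs are all $0$ or $1$~\cite{AKV05}. Games with independent random payoffs behave very differently: under several natural distributions they usually have equilibria of small support, which exhaustive search finds quickly~\cite{BVV07,CLVZ25}. How much randomness does it take to pass from the first situation to the second? We answer this question for win-lose games, under complexity assumptions stated below.

\subsection{Random and perturbed win-lose games}

Collevecchio, Lugosi, Vetta and Zhang~\cite{CLVZ25} studied $n\times n$ games with independent Bernoulli$(p)$ payoffs. For $p=n^{-a}$ with $a\notin\{1/2,1\}$, they find an equilibrium in expected polynomial time. Their argument depends on the range of $a$. If $a<1/2$, some cell pays $1$ to both players, except with a probability small enough to pay for an exponential-time fallback. If $1/2<a<1$, such a \emph{win-win} cell is still very likely, but no longer likely enough. Most of their work goes into this range, where they use mixed equilibria supported on short \emph{stable cycles}.

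Smoothed analysis~\cite{ST04} is the standard test of whether an average-case result of this kind is robust. In its discrete form~\cite{ST03}, an adversary chooses a win-lose game $\G$, and each of the $2n^2$ payoffs is then flipped independently with probability $p$. The game of~\cite{CLVZ25} is the case $\G=0$. The argument for $a<1/2$ applies to every $\G$. The issue is whether stable cycles, or any other method, can take the smoothed problem past $a=1/2$.

There is a good reason to expect that they can. When $a$ is close to $1/2$, the perturbed game has a win-win cell except with probability $e^{-n^2p^2}$, which is almost exponentially small. So for the remaining games it would be enough to have an algorithm with running time, say, $\exp(n^{0.99})$. Moreover, a typical row of such a game contains almost $\sqrt n$ corrupted entries, which seems ample to destroy the gadgets of a hardness proof.

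\subsection{Overview and results}

We show that, nevertheless, no method gets past $a=1/2$ if the randomized exponential time hypothesis for PPAD holds (Hypothesis~\ref{hy:eth}). Under this hypothesis there is a constant $C$ such that, for every efficiently computable $p\le n^{-1/2}\log^{-C}n$, every algorithm has smoothed running time greater than $2^{n/\log^Cn}$ for infinitely many $n$. This is our main result, Theorem~\ref{tm:main}. Thus the smoothed complexity falls from nearly exponential to quadratic while $p$ changes by a polylogarithmic factor. The lower bound also holds for every fixed fractional moment of the running time, so it rules out the weaker notion of smoothed polynomial time in~\cite{BV06} as well.

If an algorithm is allowed to fail with probability $o(1)$, the transition takes place at $1/n$, provided that PPAD has no randomized polynomial-time algorithms. The two exceptional exponents of~\cite{CLVZ25} are therefore the two thresholds of the smoothed problem; see Table~\ref{tab}.

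\begin{table}[h]
\centering\small
\begin{tabular}{c|c|c|c}
 & Flip probability & With high probability & In expectation\\ \hline\hline
Regime 0: Section~\ref{sec:r0} & $2n^{-1/2}\le p\le 1/2$ & $O(n^2)$ & $O(n^2)$\\ \hline
Regime 1: Section~\ref{sec:r1} & $p=O(1/n)$ & PPAD-hard & $>2^{n/\log^Cn}$\\ \hline
Regime 2: Section~\ref{sec:r2} & $1/n\ll p\le n^{-1/2}\log^{-C}n$ & $O(n^2)$ & $>2^{n/\log^Cn}$\\ \hline
\end{tabular}
\caption{Time needed on perturbations of a worst-case game. PPAD-hardness is under randomized reductions. The exponential bounds assume Hypothesis~\ref{hy:eth} and hold for infinitely many $n$.}
\label{tab}
\end{table}

Regimes 0 and 1 have short proofs. In Regime 2, a reduction faces three obstacles. First, it must encode an instance of size nearly $n$, so it cannot defeat the noise by repeating each strategy polynomially many times. Second, $\G$ cannot contain many more than $n^{3/2}$ ones, since each of them is a fresh opportunity for a win-win cell. Third, a flipped entry is as large as an intended one, so the noise has equilibria of its own, and all of these must be excluded.

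We proceed in three steps. In Section~\ref{sec:team} we show that a few extra strategies can fix the total probability of prescribed sets of strategies, and can perform simple arithmetic. We will use $O(\sqrt n\log n)$ auxiliary strategies, few enough that we can condition on the noise missing all of them.

In Section~\ref{sec:net} we route the wires of a circuit through random sign matrices of order $\Theta(\sqrt n)$. This multiplies the number of variables by only a constant. It raises the strength of each signal to order $n^{1/4}$, whereas the centred noise has operator norm $o(n^{1/4})$. A bound on the operator norm protects most gates but not all of them, which is why we start from the PCP theorem for PPAD~\cite{OAI26}.

This comparison of signal and noise is useful only if the players spread their probability evenly. In Section~\ref{sec:r2} we force them to do so, in every equilibrium, by a chain of small random zero-sum games in which each link constrains its neighbours. The resulting construction (Theorem~\ref{tm:red}) uses neither the PCP theorem nor any hypothesis.

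\subsection{Related work on perturbed games}

Chen, Deng and Teng~\cite{CDT09} proved that bimatrix games remain PPAD-hard under additive noise of inverse polynomial magnitude. For noise of small constant magnitude, a quasi-polynomial lower bound under the ETH for PPAD follows from Rubinstein~\cite{Rub16}, and PPAD-hardness was proved by Boodaghians, Brakensiek, Hopkins and Rubinstein~\cite{BBHR20}. The last paper is the closest to ours, and the idea of using a random zero-sum game to spread out equilibria comes from it. Its games are dense, and it encodes $n^{0.01}$ strategies by repetition, so it meets neither of the first two requirements above. In all of these works the noise is small compared with the range of the payoffs, and none of them applies to flips.

The ETH for PPAD and the PCP conjecture for PPAD were formulated by Babichenko, Papadimitriou and Rubinstein~\cite{BPR16}; see~\cite{DFHM26,Gol26} for recent applications. The PCP conjecture is proved in the preprint~\cite{OAI26}, which we use as a black box.

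We borrow several other tools. The gadget that generates powers of two is a version of one by Abbott, Kane and Valiant~\cite{AKV05}, and the use of feedback to compute with mixed strategies goes back to~\cite{DGP09}. Lemma~\ref{lm:bit} is a form of one-bit compressed sensing with random thresholds~\cite{PV13,DM21}. Lemma~\ref{lm:kashin} is a one-sided form of Kashin's inequality~\cite{Kas77}. We prove the versions that we need.

\section{Nash equilibria in perturbed win-lose games}

\subsection{Preliminaries}

As in~\cite{CLVZ25}, we view a win-lose game as a bipartite digraph. Its two \emph{sides} are the rows and the columns. There is an arc $u\to v$ if the owner of $v$ receives $1$ when $u$ and $v$ are played. A win-win cell is a $2$-cycle, and it is a pure Nash equilibrium. A digraph without $2$-cycles is \emph{oriented}.

For a nonnegative vector $z$ on the vertices, write $z(S)=\sum_{v\in S}z_v$ and $\inc(v)=\sum_{u\to v}z_u$. We call $z(S)$ the \emph{mass} of $S$, and call $v$ \emph{positive} if $z_v>0$. Suppose that every vertex has an out-neighbour. Then both players have positive payoff in any equilibrium. Dividing each player's mixed strategy by the opponent's payoff gives a vector $z\neq0$ with
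\begin{equation}\label{eq:lcp}
\inc(v)\le 1\ \text{ for all } v,\qquad \inc(v)=1\ \text{ for all positive } v.
\end{equation}
Given the supports of an equilibrium, a linear program produces an equilibrium of polynomial bit length, so we assume that algorithms return such equilibria.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. A \emph{random sign matrix} has independent uniform entries in $\{-1,1\}$. If it has $t$ rows and at most $4t$ columns, then its norm is $O(\sqrt t)$ except with probability $2e^{-t}$~\cite[Theorem 4.4.5]{Ver18}.

\subsection{Clean perturbations}

Throughout, $p=p(n)\in[0,1/2]$ is rational and computable in time $\poly(n)$. Let $\G_p$ be obtained from $\G$ by flipping each payoff independently with probability $p$. Consider a possibly randomized algorithm that always returns a Nash equilibrium. For $\delta\in(0,1]$, let
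\[
T_\delta(n)=\max_{\G}\Big(\EE\big[(\text{running time on }\G_p)^\delta\big]\Big)^{1/\delta},
\]
where $\G$ ranges over $n\times n$ win-lose games. The \emph{smoothed running time} is $T_1(n)$.

Our reductions specify an oriented game $\G$ and a set $\mathcal P$ of \emph{protected} cells, which includes every cell that carries an arc. The perturbation is \emph{clean} if no entry of a protected cell is flipped and no cell has both entries flipped. Then
\begin{equation}\label{eq:clean}
\PP(\text{clean})=(1-p)^{2|\mathcal P|}(1-p^2)^{n^2-|\mathcal P|}\ge\exp\big(-4p|\mathcal P|-2p^2n^2\big).
\end{equation}
Conditionally on this event, the unprotected cells are independent. Each receives at most one arc, with probability $p/(1+p)$ for each direction. In particular, $\G_p$ is oriented, and its conditional law is easy to sample.

\subsection{Complexity of PPAD}

An instance of \EOL{} consists of Boolean circuits $S,P:\{0,1\}^t\to\{0,1\}^t$ with $P(0)=0\ne S(0)$. The task is to find $x$ with $P(S(x))\ne x$ or $S(P(x))\ne x\ne0$. This problem defines PPAD. Since our reductions sample the noise, we need the randomized form of~\cite[Conjecture 1]{BPR16}.

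\begin{hy}[Randomized ETH for PPAD]\label{hy:eth}
There is a constant $c>0$ such that no randomized algorithm solves \EOL{} on all instances of length $N$, with probability at least $2/3$, in time $O(2^{N/\log^cN})$.
\end{hy}

A \emph{generalized circuit} has nodes with values in $[0,1]$. Each gate has at most two inputs $a,b$ and its own output node, and cycles are allowed. At tolerance $\ep_0$, the gates impose the following constraints.
\begin{itemize}
\item An arithmetic gate has output within $\ep_0$ of $\zeta$, $\zeta a$, $\min(a+b,1)$ or $\max(a-b,0)$, according to its type. Here $\zeta\in[0,1]$ is a rational parameter.
\item A comparison gate has output at least $1-\ep_0$ if $a<b-\ep_0$, and at most $\ep_0$ if $a>b+\ep_0$.
\item A Boolean gate (or, and, not) reads values at most $\ep_0$ as false and values at least $1-\ep_0$ as true. Its output has the correct truth value whenever the inputs determine one.
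\end{itemize}

\begin{tm}[PCP theorem for PPAD~\cite{OAI26}]\label{tm:pcp}
There are rational constants $\ep_0,\delta_0>0$ and a polynomial-time map from \EOL{} instances of length $N$ to generalized circuits of length $N(\log N)^{O(1)}$ with the following property. From any rational assignment of polynomial length that satisfies all but a $\delta_0$ fraction of the gates at tolerance $\ep_0$, a solution of the instance can be computed in polynomial time.
\end{tm}

We may assume that $\ep_0<1/2$, since otherwise the constant assignment $1/2$ satisfies every gate.

\section{Regime 0: pure Nash equilibria}\label{sec:r0}

The upper bounds use the argument of~\cite[Section 3]{CLVZ25}, which is insensitive to the initial game.

\begin{tm}\label{tm:easy}
If $np\to\infty$, then for every $\G$ an equilibrium of $\G_p$ can be found in time $O(n^2)$ with probability $1-o(1)$. If $p\ge2n^{-1/2}$, there is an algorithm with smoothed running time $O(n^2)$.
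\end{tm}
\begin{proof}
As $p\le1/2$, each cell of $\G_p$ is win-win with probability at least $p^2$, independently of the other cells. So a scan for such a cell fails with probability at most $e^{-n^2p^2}$. If it fails, try all pairs of supports, in time $4^n\poly(n)$. For $p\ge2n^{-1/2}$ this contributes $o(1)$ to the expectation.
\end{proof}

\section{Team games}\label{sec:team}

It is convenient to build our games in a more flexible model, and to translate them into win-lose games afterwards.

\begin{df}
A \emph{team game} is an oriented bipartite digraph in which each side is partitioned into one or more \emph{teams}. Each team $U$ has a positive integer \emph{budget} $M(U)$, and each vertex $v$ has an integer \emph{bonus} $\beta_v$. The \emph{payoff} of $v$ is $\beta_v+\inc(v)$. A \emph{solution} is a vector $z\ge0$ such that $z(U)=M(U)$ for every team, and every positive vertex has the maximum payoff in its team.
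\end{df}

\subsection{From team games to win-lose games}

The translation below does not depend on the arcs of the team game. It therefore remains valid after noise has added further arcs between team vertices.

\begin{lm}\label{lm:team}
Fix $g$ teams with budgets and bonuses, where the sum of the budgets and every $|\beta_v|$ are less than $2^L-1$. In polynomial time one can add $O(g+L)$ new vertices, and arcs incident with them, so that the following holds for every oriented choice of arcs between the team vertices. The resulting win-lose game is oriented, and each of its Nash equilibria, restricted to the team vertices and rescaled on each side, is a solution of the team game.
\end{lm}
\begin{proof}
Put $Q=3(2^L-1)$. Let $M_s$ be the total budget on side $s$, and let $\bar s$ be the other side. After adding a constant to all bonuses, we have $\beta_v\ge0$ and $M_s+\beta_v<Q$ for all $s$ and $v$.

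Let $\bm S$ be the $3L\times3L$ matrix with $3\times3$ blocks indexed by $0\le i,j<L$, where block $(i,j)$ is $J-I$ if $j=i$, is $I$ if $j>i$, and is zero otherwise. Here $J$ is the all-ones matrix. Let $w$ be the probability vector with entries $2^j/Q$ in block $j$. Then $\bm Sw=\nu\bm1$ with $\nu=2^L/Q<1$. Likewise, weights $2^{-i}$ on the rows of block $i$ make all column sums equal. Thus both players have fully mixed optimal strategies in the constant-sum game $(\bm S,J-\bm S)$. Since $\bm S$ is invertible, $w$ is the only optimal strategy of the second player. Every multiple of $1/Q$ in $[0,1]$ is the $w$-weight of a set of coordinates.

For each side $s$, add a copy of this game. The first player's strategies form a set $X_s$ on side $\bar s$, and the second player's form a set $Y_s$ on side $s$. Let $U^s_1,\dots,U^s_h$ be the teams on side $s$, where $h$ depends on $s$. Add single vertices $a_s,b_s,q^s_0,\dots,q^s_h$, and all arcs between consecutive terms of
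\[
X_s\to a_s\to b_s\to Y_s\to q_0^s\to U_1^s\to q_1^s\to\cdots\to U^s_h\to q^s_h\to X_{\bar s}.
\]
The terms lie on alternate sides. Finally, add arcs
\begin{itemize}
\item to $q_i^s$, for $0<i<h$, from a subset of $Y_s$ of weight $1-M(U_i^s)/Q$;
\item to $q_h^s$ from all team vertices of side $s$, and from a subset of $Y_s$ of weight $1-M_s/Q$;
\item to each team vertex $v$ of side $\bar s$ from a subset of $Y_s$ of weight $\beta_v/Q$.
\end{itemize}
There are no $2$-cycles, and every vertex has an out-neighbour. Let $z\ne0$ satisfy \eqref{eq:lcp}. Write $\gamma_s=z(Y_s)$, and let $t_s$ be the mass of the team vertices on side $s$. The constraints at $q_0^s$ and $q_h^s$ give $\gamma_s\le1$ and $t_s\le1$.

\smallskip\noindent{\bf Step 1}: \emph{Some $\gamma_s$ is positive.}
Suppose not, and let $v\in U_i^s$ be positive. Then $q^s_{i-1}$ is not positive. Indeed, for $i=1$ this would require $\gamma_s=1$, and for $i>1$ it would require $z(U^s_{i-1})=1$ and hence $t_s>1$. So $v$ receives mass $1$ from team vertices. As $t_{\bar s}\le1$, there are positive team vertices on side $\bar s$, and all of them point to $v$. The same argument, applied to one of them, shows that $v$ points back to it. This is a $2$-cycle. So no team vertex is positive. It follows in turn that $z$ vanishes on every $q_i^s$, $X_s$, $a_s$ and $b_s$, contradicting $z\ne0$.

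\smallskip\noindent{\bf Step 2}: \emph{If $\gamma_s>0$, then $z=\gamma_sw$ on $Y_s$, and $q_h^{\bar s}$ is positive.}
A positive vertex of $Y_s$ receives mass from $X_s$ or from $b_s$. In either case $z(X_s)>0$. All vertices of $X_s$ receive the same mass from outside $Y_s$, and all vertices of $Y_s$ receive the same mass from outside $X_s$. So the normalized restrictions of $z$ to these two sets form an equilibrium of the constant-sum game, and $z=\gamma_sw$ on $Y_s$. A positive vertex of $X_s$ receives only $\gamma_s\nu<1$ from $Y_s$. Hence $q^{\bar s}_h$ is positive.

\smallskip\noindent{\bf Step 3}: \emph{The budgets are met.}
Let $\gamma_s>0$. The constraint at $q_h^s$ reads $t_s+\gamma_s(1-M_s/Q)\le1$. So a vertex $v\in U_i^{\bar s}$ receives at most $t_s+\gamma_s\beta_v/Q<1$ from vertices other than $q^{\bar s}_{i-1}$. Therefore
\begin{equation}\label{eq:back}
z(U_i^{\bar s})>0\quad\Longrightarrow\quad q^{\bar s}_{i-1}\text{ is positive}.
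\end{equation}
By Step 2, a vertex $q_i^{\bar s}$ with $i\ge1$ receives less than $1$ from $Y_{\bar s}$. If it is positive, then $z(U_j^{\bar s})>0$ for some $j\le i$. Descending from $q_h^{\bar s}$, we find that $q_0^{\bar s}$ is positive, so $\gamma_{\bar s}=1$. Exchanging the sides gives $\gamma_s=1$, and \eqref{eq:back} holds on both sides.

On each side we now have $t_s=M_s/Q$, and $z(U_i^s)\le M(U_i^s)/Q$ for $i<h$. Thus $z(U_h^s)>0$. Repeated use of \eqref{eq:back} shows that all these inequalities are equalities. Within a team, $Q\inc(v)$ differs by a common constant from the team-game payoff of $v$ under $Qz$. So $Qz$ restricts to a solution.
\end{proof}

\subsection{Switches}

Let $S,S'$ be disjoint sets on one side of a team game, and let $t$ be an integer. A \emph{switch comparing $z(S)$ with $z(S')+t$} is a new team $\{\on,\off\}$ on the opposite side. There are arcs from $S$ to $\on$ and from $S'$ to $\off$, and the two bonuses are $0$ and $t$. The \emph{output} of the switch is $z_{\on}$. If its budget is $M$, then in every solution
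\begin{equation}\label{eq:switch}
z_{\on}=M\ \text{ if } z(S)>z(S')+t,\qquad z_{\on}=0\ \text{ if } z(S)<z(S')+t.
\end{equation}
A \emph{double switch} is a switch of budget $2$, followed by a switch of budget $M$ that compares the first output with $1$. It also satisfies \eqref{eq:switch}, and its output lies on the same side as $S$. To \emph{subtract} an output from the payoff of a vertex $v$ on the side opposite to that output, add the arc $\off\to v$ and decrease $\beta_v$ by $M$.

\begin{lm}\label{lm:half}
If $S$ is contained in a team of budget $M$, then two double switches of budget $M$ provide an output, on the same side as $S$, that equals $z(S)/2$ in every solution.
\end{lm}
\begin{proof}
Call the outputs $y_1$ and $y_2$. The first double switch compares $z(S)$ with $y_1+y_2$, and the second compares $y_1$ with $y_2$. This creates no $2$-cycle, since an output feeds back only to the $\off$ vertex of its own first stage. If $y_1>y_2$ then $y_2=M$, and if $y_1<y_2$ then $y_2=0$. Both are absurd, so $y_1=y_2$. In the same way, $z(S)>2y_1$ forces $y_1=M$ and $z(S)<2y_1$ forces $y_1=0$. Hence $2y_1=z(S)$.
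\end{proof}

\section{Regime 1: hiding a small game}\label{sec:r1}

Lemma~\ref{lm:team} already shows that the first statement of Theorem~\ref{tm:easy} is sharp, unless PPAD is easy.

\begin{tm}
Let $p=O(1/n)$. Suppose that a polynomial-time algorithm finds an equilibrium of $\G_p$ with probability $1-o(1)$, uniformly over $\G$. Then every problem in PPAD has a randomized polynomial-time algorithm. If $p=o(1/n)$, any constant positive success probability gives the same conclusion.
\end{tm}
\begin{proof}
By~\cite{AKV05,CDT09} it suffices to solve an arbitrary $h\times h$ win-lose game $\mathcal H$. We may assume that $\mathcal H$ is oriented and $h$ is large. On each side, form one team of budget $1$ from the strategies of $\mathcal H$, with bonus $2$, and from padding vertices, with bonus $0$. Lemma~\ref{lm:team} adds $O(1)$ vertices. Choose the padding so that the resulting game $\G$ has $n=h^3$ strategies on each side.

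Protect the cells of $\mathcal H$ and all cells of the new vertices. Then $|\mathcal P|=O(n)$. By \eqref{eq:clean}, the perturbation is clean with probability bounded away from zero, and with probability $1-o(1)$ if $p=o(1/n)$. On this event, an equilibrium of $\G_p$ gives a solution of the perturbed team game. A padding vertex has payoff at most $1$, so it has no mass, and the solution is an equilibrium of $\mathcal H$. We thus solve $\mathcal H$ with constant probability, and can repeat.
\end{proof}

\section{Sign networks}\label{sec:net}

For larger $p$ we must compute in the presence of noise. In this section we put the circuits of Theorem~\ref{tm:pcp} into a form that tolerates large errors in the Euclidean norm. Let $\Sign(t)$ be $\{1\}$, $[-1,1]$ or $\{-1\}$ according as $t>0$, $t=0$ or $t<0$.

\begin{df}
A \emph{network} consists of variables $u_1,\dots,u_k\in[-1,1]$ and affine forms $\ell_1,\dots,\ell_k$. The \emph{residual} of $u$ is the least $\|e\|$ such that $u_i\in\Sign(\ell_i(u)+e_i)$ for all $i$. An \emph{$\ep$-solution} is a vector with residual at most $\ep\sqrt k$.

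The network is \emph{$\Delta$-bounded} if the following hold. Each form is an integer in $[-\Delta,\Delta]$ plus at most $\Delta$ terms $\pm u_j$, with repetitions allowed. Each variable occurs in at most $\Delta$ terms altogether. The variables are split into two classes, and $\ell_i$ involves only the class that does not contain $u_i$.
\end{df}

\subsection{Bounded networks}

Bounded-degree forms of the PCP statement appear in~\cite{BPR16,DFHM26}. We derive the one that we need directly.

\begin{lm}\label{lm:bounded}
There are constants $\ep>0$ and $\Delta$ such that \EOL{} on instances of length $N$ reduces in polynomial time to finding an $\ep$-solution of a $\Delta$-bounded network with $k$ variables, where $N\le k\le N(\log N)^{O(1)}$.
\end{lm}
\begin{proof}
Start with the circuit of Theorem~\ref{tm:pcp}, and write $[t]=\min(1,\max(0,t))$. We first build a system of unknowns in $[0,1]$, each with one equation $y=[\varphi]$, where $\varphi$ is affine in the unknowns.

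Each gate is satisfied when its output is within $\ep_0/2$ of a suitable function $g(a,b)$, computed by $O(1)$ such equations without cycles. For arithmetic gates, round $\zeta$ down to a multiple of $\ep_0/2$. For comparisons, use $[1/2+(b-a)/(2\ep_0)]$. For Boolean gates, apply $t\mapsto[(t-\ep_0)/(1-2\ep_0)]$ to $a+[b-a]$, $a-[a-b]$ or $1-a$.

For a node $v$ that is read $m_v$ times, create layers $y^{(0)},\dots,y^{(t)}$ of sizes $1,2,\dots,2^t$, where $t\ge0$ is least with $2^t\ge m_v$. The root $y^{(0)}$ is computed by the gate with output $v$, or is set to $0$ if there is none. Each reading of $v$ uses its own unknown of the last layer. The equations between layers are
\[
y^{(j)}=\Pi_j\,(y^{(j-1)},y^{(j-1)}),
\]
where $\Pi_j$ is the transition matrix of an explicit regular expander on $2^j$ vertices, of fixed degree and with second singular value at most $1/3$ (see~\cite{HLW06}).

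Suppose that the equations between these layers hold with error vectors $\eta^{(j)}$, of joint norm $E_v$. Let $x_v$ be the mean of the last layer. Then
\[
|x_v-y^{(0)}|\le\sum_{j\ge1}2^{-j/2}\|\eta^{(j)}\|\le E_v.
\]
The distance $d_j$ of layer $j$ from the constant vectors satisfies $d_j\le(\sqrt2/3)d_{j-1}+E_v$, so $d_t\le2E_v$. Hence, if the whole system holds with error vector $\eta$, then
\begin{equation}\label{eq:gates}
\sum_{\text{gates}}\big(x_{\text{output}}-g(x_a,x_b)\big)^2=O(\|\eta\|^2).
\end{equation}

For each equation $y=[\varphi]$, introduce network variables $u$ and $u'$, with $y=(1+u)/2$. Give $u'$ the form $\varphi-y$, and give $u$ the form $u'$. If their errors are $e'$ and $e$, then
\[
|y-[\varphi]|\le|e|+|e'|.
\]
This is clear if $|e|\ge1$. Otherwise, $y<[\varphi]-|e'|$ would force $u'=1$ and then $y=1$, which is impossible. The other direction is symmetric.

The number $k$ of variables is linear in the number of gates. So \eqref{eq:gates} and Markov's inequality show that, for a small constant $\ep$, an $\ep$-solution gives an assignment $x$ violating at most a $\delta_0$ fraction of the gates. All degrees are bounded and all coefficients lie in a fixed finite set of rationals. Clearing denominators, which can only increase residuals, makes the network $\Delta$-bounded. Finally, we ensure $k\ge N$ by taking disjoint copies, since an $\ep$-solution of the union restricts to an $\ep$-solution of some copy.
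\end{proof}

\subsection{Transmitting a vector by signs}

\begin{lm}\label{lm:bit}
For each $\eta\in(0,1)$ there are integers $\Gamma\ge\Lambda\ge1$ and a constant $C_\eta$ as follows. Let $K'=\Gamma K$, let $G$ be a $K'\times K$ random sign matrix, and let $\vartheta$ be independent and uniform on $[-\Lambda\sqrt K,\Lambda\sqrt K]^{K'}$. With probability tending to $1$ as $K\to\infty$,
\[
\Big\|\frac{\Lambda\sqrt K}{K'}\,G^\intercal r-u\Big\|\le\eta\sqrt K+C_\eta\frac{\|e\|}{\sqrt K}
\]
for all $u\in[-1,1]^K$, all $e\in\mathbb R^{K'}$ and all $r\in\Sign(Gu+\vartheta+e)$.
\end{lm}
\begin{proof}
Let $\Lambda=\lceil8/\eta\rceil$ and $H=(\Lambda\sqrt K/K')G^\intercal$. Fix $v\in[-1,1]^K$, and let $r(v)$ be the vector of signs of $Gv+\vartheta$.

For a row $g$ of $G$, put $t=g\cdot v/(\Lambda\sqrt K)$. Given $g$, the mean of the corresponding sign is the truncation of $t$ to $[-1,1]$, which differs from $t$ by at most $t^2$. We have $\EE[tg]=v/(\Lambda\sqrt K)$ and $\EE t^4\le3/\Lambda^4$. Testing against unit vectors and using the Cauchy--Schwarz inequality gives
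\[
\|\EE[Hr(v)]-v\|\le\sqrt{3K}/\Lambda\le\eta\sqrt K/4.
\]
For a unit vector $x$, the quantity $x\cdot G^\intercal r(v)$ is a sum of $K'$ independent variables of bounded subgaussian norm. By Hoeffding's inequality and a $1/2$-net of the sphere,
\begin{equation}\label{eq:grid}
\|Hr(v)-v\|\le\eta\sqrt K/2
\end{equation}
except with probability $2\cdot5^K\exp(-\Omega(K'\eta^2/\Lambda^2))$.

Let $\gamma\in(0,1)$ be a constant to be chosen. Call a coordinate $l$ \emph{borderline} if $|(Gv+\vartheta)_l|\le\gamma\sqrt K$. This has probability at most $\gamma$, so at most $2\gamma K'$ coordinates are borderline, except with probability $e^{-\gamma K'/3}$. Take a grid of at most $(3/\gamma^2)^K$ points that approximates the cube to within $\gamma^2$ in each coordinate. If $\Gamma$ is large in terms of $\eta$ and $\gamma$, then with probability $1-o(1)$ both conclusions hold at every grid point, and $\|G\|=O(\sqrt{K'})$.

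Given $u,e,r$, let $v$ be a grid point nearest to $u$. If $r_l\ne r_l(v)$, then $l$ is borderline or $|(G(u-v)+e)_l|\ge\gamma\sqrt K$. Therefore
\[
\|r-r(v)\|\le2\sqrt{2\gamma K'}+\frac{2\|G(u-v)+e\|}{\gamma\sqrt K}
\le O\big(\sqrt{\gamma K'}\big)+\frac{2\|e\|}{\gamma\sqrt K}.
\]
As $\|H\|=O(\Lambda\sqrt{K/K'})$, inequality \eqref{eq:grid} gives
\[
\|Hr-u\|\le\big(\eta/2+\gamma^2+O(\Lambda\sqrt\gamma)\big)\sqrt K+O(\Lambda/\gamma)\|e\|/\sqrt K.
\]
The implied constants are absolute, so it suffices to take $\gamma$ small in terms of $\eta$.
\end{proof}

\subsection{Amplified networks}

We now multiply the admissible residual by a factor of order $\sqrt K$, while keeping the number of variables linear.

\begin{lm}\label{lm:amp}
Fix $\ep\in(0,1)$ and $\Delta$. There are constants $C_1\ge1$ and $\ep_1>0$ as follows. Given a $\Delta$-bounded network with $k$ variables and a perfect square $K\le k/2$, one can sample in polynomial time a network with forms $Wu+\theta$ and $P\le C_1k$ variables, including the original ones. The variables are divided between two sides, with at least $k$ on each, and into $O(k/K)$ \emph{bundles}. Moreover:
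\begin{enumerate}[label=(\alph*)]
\item $W_{ij}\in\{0,\pm1\}$, $W_{ij}W_{ji}=0$ and $|\theta_i|\le C_1\sqrt K$. Each row and column of $W$ has at most $C_1K$ nonzero entries. The support of each row is a union of bundles of the opposite side.
\item With probability tending to $1$ as $K\to\infty$, we have $\|W\|\le C_1\sqrt K$, and every vector with residual at most $\ep_1\sqrt{Kk}$ restricts to an $\ep$-solution of the original network.
\end{enumerate}
\end{lm}
\begin{proof}
Take $G,\vartheta$ from Lemma~\ref{lm:bit} with $\eta=\ep/(3\Delta^{3/2})$. Put the original variables on one side. Split them into at most $k/K+2$ bundles of size at most $K$, each within one class. For a bundle $B$, let $u_B$ be its vector of values, padded with zeros to length $K$.

For each such $B$ and each $t\in\{1,\dots,\Delta\}$, put a bundle $r^{B,t}$ of $K'$ variables on the other side, with forms $Gu_B+\vartheta$. Let $B(j)$ be the bundle containing $u_j$. Replace each original form $\ell_i=c_i+\sum_t\sigma_tu_{j_t}$, where $\sigma_t=\pm1$, by
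\[
\frac{K'}{\Lambda\sqrt K}\,c_i+\sum_t\sigma_t\big(G^\intercal r^{B(j_t),t}\big)_{j_t}.
\]
Different terms use different bundles. Also $B(j_t)\ne B(i)$, because the classes differ. This gives (a). Since each variable occurs in at most $\Delta$ terms, we also have $\|W\|\le\Delta\|G\|$.

Suppose that a vector has residual $E$. The new form of $u_i$ is $K'/(\Lambda\sqrt K)\ge\sqrt K$ times the old form, evaluated at the estimates of Lemma~\ref{lm:bit}. There are at most $2\Delta k/K$ bundles $r^{B,t}$. So the residual in the original network is at most
\[
\frac E{\sqrt K}+\Delta\Big(\eta\sqrt{2\Delta k}+C_\eta\frac E{\sqrt K}\Big)
\le\frac\ep2\sqrt k+(1+\Delta C_\eta)\frac E{\sqrt K}.
\]
This proves (b) for small $\ep_1$. To obtain a finite description, round $\theta$ to integers. This changes residuals by at most $\sqrt P=o(\sqrt{Kk})$, which is absorbed by halving $\ep_1$.
\end{proof}

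\section{Regime 2: a chain of guarded blocks}\label{sec:r2}

In this section we prove the main result.

\begin{tm}\label{tm:main}
Assume Hypothesis~\ref{hy:eth}. There is a constant $C$ as follows. Let $p(n)$ be rational and computable in time $\poly(n)$, with $p(n)\le n^{-1/2}\log^{-C}n$ for all large $n$. Then for every algorithm that finds a Nash equilibrium of each win-lose game, and every fixed $\delta\in(0,1]$,
\[
T_\delta(n)>2^{n/\log^Cn}\qquad\text{for infinitely many }n.
\]
\end{tm}

It will follow from an unconditional construction.

\begin{tm}\label{tm:red}
Fix $\ep\in(0,1)$ and $\Delta$. There is an integer $C_2$ as follows. Take a $\Delta$-bounded network with $k$ variables, where $k$ is large, an integer $n\in[C_2k,2C_2k]$, and $p\le n^{-1/2}\log^{-2}n$. One can sample in polynomial time an oriented $n\times n$ win-lose game $\G$ with $O(n^{3/2}\log n)$ protected cells that has the following property.

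Draw $\G$, and then draw $\G_p$ conditioned on the perturbation being clean. With probability $1-o(1)$, every Nash equilibrium of $\G_p$ has both supports of size at least $k/2$, and yields an $\ep$-solution of the network in polynomial time.
\end{tm}

By \eqref{eq:clean}, for all large $n$ and all such $p$ there is thus a game whose perturbation has only equilibria of linear support with probability $e^{-o(n)}$. This excludes, without any hypothesis, an $e^{-\Omega(n)}$ failure bound for a search over small supports, such as the one on which~\cite{CLVZ25} rests.

\subsection{A one-sided norm inequality}

Write $x^+$ for the coordinatewise positive part of $x$. The next lemma says that a concentrated vector gives a large payoff to some rows of a random sign matrix.

\begin{lm}\label{lm:kashin}
There is an absolute constant $C_0\ge1$ as follows. Let $Z$ be a random sign matrix with $D$ rows and between $D$ and $4D$ columns. With probability $1-e^{-\Omega(D)}$, every vector $\xi$ satisfies
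\[
\sqrt D\,\|\xi\|\le C_0\big(\|(Z\xi)^+\|+\|\xi\|_1\big).
\]
\end{lm}
\begin{proof}
For a unit vector $\xi$, each coordinate of $Z\xi$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, it is at least $1/2$ with probability at least $3/32$. By Hoeffding's inequality, $\|(Z\xi)^+\|\ge\sqrt D/8$ except with probability $e^{-D/512}$.

We may assume that $\|Z\|\le A\sqrt D$ for an absolute constant $A\ge1$. The unit vectors with at most $s$ nonzero entries have a $1/(16A)$-net of size at most $(4eD/s)^s(48A)^s$. This is at most $e^{D/1024}$ if $s=\lceil cD\rceil$, with $c$ a small constant and $D$ large. A union bound then gives $\|(Z\xi')^+\|\ge\sqrt D\|\xi'\|/16$ for all $\xi'$ with at most $s$ nonzero entries.

Write a general vector as $\xi=\xi'+\xi''$, where $\xi'$ keeps the $s$ entries of largest absolute value. Then $\|\xi''\|\le\|\xi\|_1/\sqrt s$, and
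\[
\|(Z\xi)^+\|\ge\frac{\sqrt D}{16}\|\xi'\|-A\sqrt D\|\xi''\|\ge\frac{\sqrt D}{16}\|\xi\|-\frac{A+1}{\sqrt c}\|\xi\|_1.\qedhere
\]
\end{proof}

\subsection{The construction}

Let $D=\lceil k^{1/4}\rceil^2$, and let $K$ be the largest perfect square not exceeding $\kappa D$. The constant $\kappa>0$ will be chosen in terms of $\ep$ and $\Delta$, and $C_2$ is chosen after it. Both $D$ and $K$ are $\Theta(\sqrt n)$. Apply Lemma~\ref{lm:amp} to obtain $W$, $\theta$ and $P$. We now describe a team game.

\paragraph{Workers.}
For each of the $P$ variables $i$, create a \emph{pair} of vertices $i^+,i^-$ on its side. Let $\alpha=1/(8C_0^2)$ and $m=2\lceil P/\lfloor\alpha D\rfloor\rceil+2$, so that $m=O(\sqrt k)$. Form \emph{blocks} $V_1,\dots,V_m$ on alternate sides. Distribute the pairs among the first $m-2$ blocks, respecting sides, with at most $\alpha D$ pairs in each. Add $D$ vertices, called \emph{guards}, to every block. The vertices in the blocks are the \emph{workers}. A \emph{unit} is a guard or a pair, and $\bar v$ is the unit containing the worker $v$.

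Define a skew-symmetric matrix $Z$ indexed by the units. If two units lie in consecutive blocks and are not both pairs, their entry is a uniform sign, independently apart from skew-symmetry. All other entries are zero. For workers $v,v'$, put
\[
\omega(v,v')=\begin{cases}\sigma\sigma'W_{ij}&\text{if }v=i^\sigma\text{ and }v'=j^{\sigma'},\\ Z_{\bar v\bar v'}&\text{if $v$ or $v'$ is a guard}.\end{cases}
\]
Include the arc $v'\to v$ when $\omega(v,v')=1$. There are no $2$-cycles, since $Z$ is skew-symmetric and $W_{ij}W_{ji}=0$.

Let $a^0$ be the vector on units that is $1$ on pairs and $0$ on guards. Note that $Za^0$ vanishes on pairs. The initial bonus of $i^\sigma$ is $\sigma\theta_i/2$, and that of a guard $v$ is $-(Za^0)_v/2-1$, each rounded to a nearest integer.

On each side, one team of budget $n^3$ consists of the workers, one \emph{slack} vertex with bonus $0$ and no incoming arcs, and padding vertices with bonus $-2n^3$.

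\paragraph{Controls.}
Let $\mu_b$ be the mass of the guards of $V_b$. Let $\Phi_s$ be the mass of the workers on side $s$, and let $\Phi=\max_s\Phi_s$. Using switches, we subtract four quantities from the payoffs of the workers.
\begin{enumerate}[label=(\roman*)]
\item From each worker $v$, subtract half the mass of $\{v':\omega(v,v')\ne0\}$. This set is a disjoint union of sets from a fixed family, consisting of the blocks, the guard sets of blocks and the vertex sets of bundles. So $O(\sqrt n)$ uses of Lemma~\ref{lm:half} serve all the workers.
\item From each worker on side $s$, subtract $\tilde p\,\Phi_{\bar s}$, where $\tilde p$ is $p/(1+p)$ truncated to $\lceil\log_2n\rceil$ binary places. This takes $O(\log n)$ successive halvings.
\item For each $b$ and $0\le j\le\lceil3\log_2n\rceil$, a switch of budget $2^j$ compares $\mu_b$ with $2^j\sqrt D$. Subtract these outputs from each guard of $V_b$. Their sum lies between $\mu_b/\sqrt D-1$ and $2\mu_b/\sqrt D$.
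\item For each $b$ and $s$, a switch or double switch of budget $2n^3$ compares $\Phi_s$ with $n^2+b$. We use whichever type has its output opposite to $V_b$, and subtract that output from every worker of $V_b$.
\end{enumerate}
Controls (i) and (ii) centre the intended arcs and the noise. Control (iii) makes guards costly when they are used heavily. Control (iv) caps the total mass. It shuts the blocks down one at a time, so that a partly closed block is still watched by guards in a neighbouring block that is fully open.

Among the switch vertices, workers point only to $\on$ vertices and receive arcs only from $\off$ vertices. So the team game is oriented. It has $O(\sqrt n\log n)$ teams, and its budgets and bonuses are polynomial in $n$. Let $\G$ be the win-lose game given by Lemma~\ref{lm:team}, with $L=O(\log n)$. There are $O(k)$ workers, so for large $C_2$ the padding can be chosen to give exactly $n$ vertices on each side.

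Protect all cells of the $O(\sqrt n\log n)$ vertices that are neither workers nor padding. Also protect the cell of two workers if $\omega$ is nonzero on them in either order. Each worker lies in $O(D)$ cells of this second kind. Hence $|\mathcal P|=O(n^{3/2}\log n)$.

\subsection{The equilibrium conditions}

Condition on the perturbation being clean. Let $F$ be the matrix on workers with $F_{vv'}=1$ if the noise adds the arc $v'\to v$, and $F_{vv'}=0$ otherwise. Obtain $\tilde F$ by subtracting $\tilde p$ from each entry whose indices lie on opposite sides.

\begin{cl}\label{cl:noise}
With probability $1-o(1)$, we have $\|\tilde F\|\le2n^{1/4}\log^{-1/4}n=o(\sqrt K)$.
\end{cl}
\begin{proof}
The absolute row and column sums of $\EE\tilde F$ are at most $1+O(pD)$, so $\|\EE\tilde F\|=O(1)$. Each of the two off-diagonal blocks of $F-\EE F$ has independent centred entries, bounded by $1$ and of variance at most $p$. By the matrix Bernstein inequality~\cite[Theorem 1.6]{Tro12}, the norm of such a block exceeds $t$ with probability at most $2n\exp(-t^2/(2np+2t/3))$. Take $t=n^{1/4}\log^{-1/4}n$, and use $np\le\sqrt n\log^{-2}n$.
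\end{proof}

Let $Z_b$ be the submatrix of $Z$ whose rows are the guards of $V_b$ and whose columns are the units of the adjacent blocks. It is a random sign matrix. With probability $1-o(1)$, the conclusions of Claim~\ref{cl:noise} and Lemma~\ref{lm:amp}(b) hold, and that of Lemma~\ref{lm:kashin} holds for every $Z_b$. We assume this from now on. The rest of the argument is deterministic.

Fix any Nash equilibrium of $\G_p$. The noise has only added arcs between team vertices, and has created no $2$-cycle. So Lemma~\ref{lm:team} gives a solution $z$ of the perturbed team game. Let $a$ be the vector of masses of the units, and let $d_i=z_{i^+}-z_{i^-}$. Let $f_v$ be twice the payoff of the worker $v$.

\begin{cl}\label{cl:cond}
Every worker has $f_v\le0$, with equality if $z_v>0$. For $v\in V_b$,
\begin{equation}\label{eq:f}
f_v=\big(Z(a-a^0)\big)_{\bar v}+2(\tilde Fz)_v+\chi_v-\lambda_b+
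\begin{cases}\sigma(Wd+\theta)_i&\text{if }v=i^\sigma,\\-\tau_b&\text{if $v$ is a guard},\end{cases}
\end{equation}
where $|\chi_v|\le1$, $\lambda_b\ge0$ and $\mu_b/\sqrt D\le\tau_b\le4\mu_b/\sqrt D+2$.

Let $b^*=\max(0,\lfloor\Phi-n^2\rfloor)$. Then $z(V_b)=0$ for $b<b^*$, and $\lambda_b=0$ for $b>b^*$.
\end{cl}
\begin{proof}
The slack vertices have payoff $0$. A padding vertex has payoff at most $-n^3$, so it has no mass. Before control (iv), a worker has payoff at most $n^3+O(D)$. So if $\Phi>n^2+b$, all workers of $V_b$ have negative payoff and $z(V_b)=0$. In particular $\Phi\le n^2+m<n^3$, since otherwise all workers would have zero mass. Both slack vertices are therefore positive, which gives the first assertion.

The intended arcs between workers, together with control (i), contribute $\sum_{v'}\omega(v,v')z_{v'}$ to $f_v$. The noise and control (ii) contribute $2(\tilde Fz)_v$. Let $\chi_v$ be twice the rounding error in the bonus. Let $\tau_b$ be $2$ plus twice the amount subtracted in (iii), and let $\lambda_b$ be twice the amount subtracted in (iv). This gives \eqref{eq:f}. Finally, $1\le b<b^*$ implies $\Phi>n^2+b$, and $b>b^*$ implies $\Phi<n^2+b$.
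\end{proof}

\subsection{Every equilibrium is spread out}

The next claim is the heart of the proof. It shows that most pairs have mass close to $1$ and that the guards are hardly used.

\begin{cl}\label{cl:spread}
Fix $\eta>0$. If $\kappa$ is small enough in terms of $\eta$ and $C_1$, then for large $k$ we have $\|a-a^0\|\le\eta\sqrt k$.
\end{cl}
\begin{proof}
From now on, $z$ is restricted to the workers.

\smallskip\noindent{\bf Step 1}: \emph{We have $b^*\le m-2$.}
Otherwise $\Phi>n^2$, and only $V_{m-1}$ and $V_m$ can have mass. These blocks contain only guards, and the cells between them are protected. So $(\tilde Fz)_v\le0$ on both. Using $a\cdot Za=0$ and $|(Za^0)_v|+|\chi_v|\le D$ in \eqref{eq:f}, we get
\[
0=\sum_vz_vf_v\le D(\mu_{m-1}+\mu_m)-(\mu_{m-1}^2+\mu_m^2)/\sqrt D.
\]
Hence $\Phi\le2D^{3/2}<n^2$, a contradiction.

\smallskip
Let $a^1$ agree with $a^0$ on the blocks $V_b$ with $b>b^*$, and vanish on the others. Put $\xi=a-a^1$ and $\rho=\|\xi\|$. Define a vector $h$ on the workers by writing \eqref{eq:f} as
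\begin{equation}\label{eq:fh}
f_v=(Z\xi)_{\bar v}-\lambda_b-\tau_b\bm1_{\{v\text{ is a guard}\}}+h_v\qquad(v\in V_b).
\end{equation}

\smallskip\noindent{\bf Step 2}: \emph{Skew-symmetry bounds the mass of the guards.}
Choose $z^1\ge0$ with unit masses $a^1$, dividing the mass of each pair in the same proportions as $z$ does, or equally if $z$ vanishes on the pair. Then $\|z-z^1\|\le\rho$. By Claim~\ref{cl:cond},
\[
(z-z^1)\cdot f=-z^1\cdot f\ge0.
\]
Now substitute \eqref{eq:fh}. The first term contributes $\xi\cdot Z\xi=0$. The second contributes at most $0$, because $z^1$ vanishes on every block with $\lambda_b>0$. Thus $\sum_b\tau_b\mu_b\le\rho\|h\|$. With $\mu=(\mu_1,\dots,\mu_m)$, this gives
\begin{equation}\label{eq:energy}
\|\mu\|^2\le\sqrt D\,\rho\,\|h\|.
\end{equation}

\smallskip\noindent{\bf Step 3}: \emph{The guards bound the deviation.}
Let $b>b^*$, and let $\xi^{(b)}$ be the restriction of $\xi$ to the blocks adjacent to $V_b$. Since $\lambda_b=0$ and $f_v\le0$ for the guards of $V_b$,
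\[
\|(Z_b\xi^{(b)})^+\|\le\sqrt D\,\tau_b+\|h|_{V_b}\|\le4\mu_b+2\sqrt D+\|h|_{V_b}\|.
\]
The adjacent blocks contain at most $2\alpha D$ pairs. So, with $\mu_0=\mu_{m+1}=0$,
\[
\|\xi^{(b)}\|_1\le\mu_{b-1}+\mu_{b+1}+\sqrt{2\alpha D}\,\|\xi^{(b)}\|.
\]
As $C_0\sqrt{2\alpha}=1/2$, Lemma~\ref{lm:kashin} yields
\[
\sqrt D\,\|\xi^{(b)}\|\le2C_0\big(\mu_{b-1}+4\mu_b+\mu_{b+1}+2\sqrt D+\|h|_{V_b}\|\big).
\]
The vector $\xi$ vanishes on the blocks with index less than $b^*$. By Step 1, every other block is adjacent to a block with index greater than $b^*$. Taking the Euclidean norm over $b>b^*$, we obtain
\[
\sqrt D\,\rho\le2C_0\big(6\|\mu\|+2\sqrt{mD}+\|h\|\big).
\]
By \eqref{eq:energy}, $12C_0\|\mu\|\le\sqrt D\rho/2+72C_0^2\|h\|$. Hence, for an absolute constant $C_3$,
\begin{equation}\label{eq:rho}
\rho\le C_3\big(\sqrt m+\|h\|/\sqrt D\big).
\end{equation}

\smallskip\noindent{\bf Step 4}: \emph{Closing the estimate.}
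Both $\|z\|$ and $\|d\|$ are at most $\|a\|\le\sqrt P+\rho$. Comparing \eqref{eq:f} with \eqref{eq:fh}, we see that $h$ has four parts. The part from $Wd+\theta$ has norm at most $\sqrt2\,C_1\sqrt K(2\sqrt P+\rho)$. The parts $2\tilde Fz$ and $\chi$ have norm $o(\sqrt K)(\sqrt P+\rho)$, since $n=O(P)$. The part from $Z(a^1-a^0)$ has entries at most $D$ in absolute value, and it vanishes if $b^*=0$. So, for large $k$,
\[
\|h\|\le4C_1\sqrt K\,(\sqrt P+\rho)+\bm1_{\{b^*>0\}}D\sqrt{2n}.
\]
Recall that $K\le\kappa D$, and require $4C_1C_3\sqrt\kappa\le1/2$. Then \eqref{eq:rho} gives
\begin{equation}\label{eq:final}
\rho\le2C_3\sqrt m+8C_1C_3\sqrt{\kappa P}+\bm1_{\{b^*>0\}}\,2C_3\sqrt{2Dn}.
\end{equation}
In particular, $\Phi\le\sqrt n\,\|z\|=O(n^{5/4})$, which forces $b^*=0$. So $a^1=a^0$, and the last term of \eqref{eq:final} is absent. As $m=O(\sqrt k)$ and $P\le C_1k$, the claim follows for small $\kappa$.
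\end{proof}

\subsection{A lower bound for Regime 2}

\begin{proof}[Proof of Theorem~\ref{tm:red}]
Apply Claim~\ref{cl:spread} with $\eta=\min\{1/2,\ep_1/(2C_1)\}$. At most $k/4$ pairs have mass zero, and each side has at least $k$ pairs. This proves the statement about supports.

For a pair $i$ with $a_i>0$, put $u_i=d_i/a_i$. If $a_i=0$, let $u_i$ be the sign of $f_{i^+}-f_{i^-}$. In both cases $d_i=a_iu_i$, so $\|d-u\|\le\eta\sqrt k$. By Claim~\ref{cl:cond}, a vertex with smaller payoff than its partner has no mass. Hence $u_i\in\Sign(f_{i^+}-f_{i^-})$ for every $i$. The terms of \eqref{eq:f} involving $Z$ and $\lambda_b$ are the same for the two vertices of a pair. Therefore
\[
\tfrac12(f_{i^+}-f_{i^-})=(Wu+\theta)_i+e_i,
\]
where, for large $k$,
\[
\|e\|\le\|W\|\,\|d-u\|+\sqrt2\,\|\tilde F\|\,\|z\|+\sqrt P\le\big(C_1\eta+o(1)\big)\sqrt{Kk}\le\ep_1\sqrt{Kk}.
\]
By Lemma~\ref{lm:amp}(b), $u$ restricts to an $\ep$-solution of the given network. It is computable in polynomial time from the equilibrium.
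\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
Given an instance of \EOL{} of large length $N$, construct the network of Lemma~\ref{lm:bounded} and put $n=C_2k$. Then $N\le n\le N\log^{c'}N$ for a constant $c'>0$. Let $C=c+c'+2$, where $c$ is the constant in Hypothesis~\ref{hy:eth}. Suppose that some algorithm has $T_\delta(n)\le2^{n/\log^Cn}$ for all large $n$.

Sample $\G$ as in Theorem~\ref{tm:red}, sample $\G_p$ conditioned on a clean perturbation, and run the algorithm on $\G_p$. For each outcome $\G$, inequality \eqref{eq:clean} gives
\[
\PP(\text{clean})\ge\exp\big(-O(pn^{3/2}\log n)\big)\ge\exp\big(-O(n/\log^{C-1}n)\big).
\]
The conditional $\delta$th moment of the running time is at most $T_\delta(n)^\delta/\PP(\text{clean})$. By Markov's inequality, with probability at least $9/10$ the algorithm stops within time
\[
T_\delta(n)\Big(\frac{10}{\PP(\text{clean})}\Big)^{1/\delta}\le2^{O(n/\log^{C-1}n)}\le2^{O(N/\log^{c+1}N)}.
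\]
We abort it after the latter time. With probability at least $9/10-o(1)$, it returns an equilibrium that yields an $\ep$-solution of the network, and hence a solution of the instance. This contradicts Hypothesis~\ref{hy:eth}.
\end{proof}

\section{Conclusion}

Under the randomized ETH for PPAD, looking for a win-win cell achieves smoothed polynomial time at essentially every flip probability at which any algorithm does. The same proofs apply if the noise only turns zeros into ones: win-win cells and clean outcomes only become more likely, and the law of a clean outcome is unchanged.

Two questions remain. The first is whether the polylogarithmic window around $n^{-1/2}$ can be narrowed to a constant factor under a suitable hypothesis. The second concerns initial games of bounded degree. Such win-lose games are hard in the worst case~\cite{BFGS26}, but our construction needs vertices of linear degree. Do the stable cycles of~\cite{CLVZ25} give smoothed polynomial time for them throughout Regime 2?

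\begin{thebibliography}{99}

\bibitem{AKV05} T. Abbott, D. Kane and P. Valiant, ``On the complexity of two-player win-lose games'', {\em Proceedings of FOCS}, pp113--122, 2005.

\bibitem{BPR16} Y. Babichenko, C. Papadimitriou and A. Rubinstein, ``Can almost everybody be almost happy? PCP for PPAD and the inapproximability of Nash'', {\em Proceedings of ITCS}, 2016. arXiv:1504.02411.

\bibitem{BVV07} I. B\'ar\'any, S. Vempala and A. Vetta, ``Nash equilibria in random games'', {\em Random Structures and Algorithms}, {\bf 31(4)}, pp391--405, 2007.

\bibitem{BFGS26} E. Batziou, J. Fearnley, A. Ghosh and R. Savani, ``The complexity of sparse win-lose bimatrix games'', arXiv:2602.18380, 2026.

\bibitem{BV06} R. Beier and B. V\"ocking, ``Typical properties of winners and losers in discrete optimization'', {\em SIAM Journal on Computing}, {\bf 35(4)}, pp855--881, 2006.

\bibitem{BBHR20} S. Boodaghians, J. Brakensiek, S. Hopkins and A. Rubinstein, ``Smoothed complexity of 2-player Nash equilibria'', {\em Proceedings of FOCS}, 2020. arXiv:2007.10857.

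\bibitem{CDT09} X. Chen, X. Deng and S. Teng, ``Settling the complexity of computing two-player Nash equilibria'', {\em Journal of the ACM}, {\bf 56(3)}, 2009.

\bibitem{CLVZ25} A. Collevecchio, G. Lugosi, A. Vetta and R.-R. Zhang, ``Finding a Nash equilibrium of a random win-lose game in expected polynomial time'', arXiv:2510.12846, 2025.

\bibitem{DGP09} C. Daskalakis, P. Goldberg and C. Papadimitriou, ``The complexity of computing a Nash equilibrium'', {\em SIAM Journal on Computing}, {\bf 39(1)}, pp195--259, 2009.

\bibitem{DFHM26} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, ``Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD'', arXiv:2604.27276, 2026.

\bibitem{DM21} S. Dirksen and S. Mendelson, ``Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing'', {\em Journal of the European Mathematical Society}, {\bf 23(9)}, pp2913--2947, 2021.

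\bibitem{Gol26} N. Golowich, ``The fine-grained complexity of approximate Nash equilibrium and free games'', arXiv:2609.07136, 2026.

\bibitem{HLW06} S. Hoory, N. Linial and A. Wigderson, ``Expander graphs and their applications'', {\em Bulletin of the American Mathematical Society}, {\bf 43(4)}, pp439--561, 2006.

\bibitem{Kas77} B. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions'', {\em Mathematics of the USSR-Izvestiya}, {\bf 11(2)}, pp317--333, 1977.

\bibitem{OAI26} OpenAI, ``The PCP-for-PPAD conjecture: a quasilinear reduction'', preprint, \url{https://github.com/openai/math}, September 2026.

\bibitem{PV13} Y. Plan and R. Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach'', {\em IEEE Transactions on Information Theory}, {\bf 59(1)}, pp482--494, 2013.

\bibitem{Rub16} A. Rubinstein, ``Settling the complexity of computing approximate two-player Nash equilibria'', {\em Proceedings of FOCS}, pp258--265, 2016.

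\bibitem{ST03} D. Spielman and S. Teng, ``Smoothed analysis: motivation and discrete models'', {\em Proceedings of WADS}, pp256--270, 2003.

\bibitem{ST04} D. Spielman and S. Teng, ``Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time'', {\em Journal of the ACM}, {\bf 51(3)}, pp385--463, 2004.

\bibitem{Tro12} J. Tropp, ``User-friendly tail bounds for sums of random matrices'', {\em Foundations of Computational Mathematics}, {\bf 12(4)}, pp389--434, 2012.

\bibitem{Ver18} R. Vershynin, {\em High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
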